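\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\BP{{\mathbb P}}
\def\BE{{\mathbb E}}
\def\F{{\cal F}}
\def\sgn{{\rm sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\endpf{\hfill $\Box$ \vskip0.5cm}
\def\proof{\noindent{\it Proof.\ }}

\begin{document}

\title{The Rencontre Problem for Growing Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A uniform random permutation can be grown one element at a time through multiplication by independent coset representatives. For one such rule, the Chinese Restaurant Process, Gnedin and Stark showed that the proportion of time spent in derangements has no limit. We characterise the rules of this kind for which the proportion converges in probability. Its convergence forces a law of large numbers for every $L^2$-bounded sequence of functionals of the cycle type orthogonal to the sign. Under a scrambling condition, satisfied by the ranks of an i.i.d.\ uniform sample, every sequence of events determined by the cycle type obeys the strong Borel--Cantelli law, and rare events obey a Poisson limit theorem. For the ranks, the fixed points form an infinite-server queue with synchronised departures, which determines the fluctuations of occupation times on the scale $\sqrt{N\log N}$.
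\end{abstract}

\section{Introduction}

A uniformly random permutation of $[n]:=\{1,\ldots,n\}$ is a derangement with probability close to $e^{-1}$. Gnedin and Stark \cite{GS} turned this classical rencontre problem into a question about paths. If permutations $\Pi^{(1)},\Pi^{(2)},\ldots$ of increasing degree are built one from another by a random rule, what proportion of them are derangements? What happens for other properties of the cycle structure? For the Chinese Restaurant Process (CRP) they proved that the proportion oscillates between $0$ and $1$. They recovered a limit after a change of time, which turns the cycle counts into a tandem of infinite-server queues.

The CRP is only one way to grow a uniform permutation. Another is to rank the first $n$ terms of an i.i.d.\ uniform sequence. Both are instances of the subgroup algorithm of Diaconis and Shahshahani \cite{DS}, where each step is a multiplication by an independent coset representative. We study the questions of \cite{GS} for this whole class of rules. Our permutations are always uniform; the other Ewens distributions are not considered.

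We will show that the proportion of derangements converges in probability if and only if $\BP[\Pi^{(m)}(1)=\Pi^{(n)}(1)]$ tends to zero on average over $m$ and $n$. In that case the weak law of large numbers holds for all $L^2$-bounded functionals of the cycle type, apart from a possible obstruction caused by the sign. Thus the rencontre problem decides the matter for the other functionals as well.

Our main result concerns rules that satisfy a quantitative scrambling condition, as the ranks do. Let $B_n$ be an {\it arbitrary} union of conjugacy classes of degree $n$. If the probabilities of these sets have a divergent sum, however slow the divergence, then
$$\#\{n\le N:\Pi^{(n)}\in B_n\}\sim\sum_{n\le N}\BP[\Pi^{(n)}\in B_n]\quad{\rm a.s.}$$
For rare events there is a Poisson limit. In these respects the cycle types behave as if they were independent. The dependence shows in the fluctuations. For the ranks, the number $T_N$ of derangements among the first $N$ permutations satisfies
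$$\frac{T_N-N/e}{\sqrt{N\log N}}\stackrel{d}{\to}{\rm N}(0,e^{-2}),\qquad {\rm Var}\,T_N\sim 2e^{-2}N\log N .$$
We obtain this by reducing a general functional to a queue formed by the fixed points.

The closest earlier work known to us is \cite{GS}. For fixed degree, characters are an established tool for studying the cycle type of a product of permutations \cite{Arcona, CP}, and we rely on a character bound of M\"uller and Schlage-Puchta \cite{MSP}. The observation that a small set has little weight on the characters of low level is familiar from hypercontractivity arguments, see \cite{LM}. Proving strong laws by conditioning on the remote past goes back to McLeish \cite{McLeish}. The difficulty specific to growth is that the earlier permutation lies in a subgroup of very large index, on which the characters of the larger group are not orthogonal.

\section{Background}

We regard $S_m$ as the subgroup of $S_n$ fixing $m+1,\ldots,n$, and compose from right to left. By a {\it growth rule} we mean a recursion
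$$\Pi^{(n)}=\gamma_n\Pi^{(n-1)},\qquad n\ge2,$$
where $\Pi^{(1)}$ is the identity, the $\gamma_n\in S_n$ are independent, and $\gamma_n(n)$ is uniform on $[n]$. By induction $\Pi^{(n)}$ is uniform on $S_n$. Let $\F_n$ be the $\sigma$-field generated by $\gamma_2,\ldots,\gamma_n$.

With $j$ uniform on $[n]$, the transposition $\gamma_n=(j~n)$ gives the CRP. The cycle $\gamma_n=(j~~j+1~\cdots~n)$ gives the {\it rank rule}. Since relative ranks are independent and uniform, the latter is realised by letting $\Pi^{(n)}(i)$ be the rank of $U_i$ among $U_1,\ldots,U_n$, where the $U_i$ are independent and uniform on $[0,1]$.

When two times $m<n$ are under discussion we write
$$k=n-m,\qquad \sigma=\Pi^{(m)},\qquad \tau=\gamma_n\cdots\gamma_{m+1},\qquad \pi=\Pi^{(n)}=\tau\sigma .$$
The permutation $\tau$ is independent of $\sigma$ and agrees with $\pi$ outside $[m]$. Put
$$I=[m]\cap\tau([m]),\qquad \varphi=\#\{i\le m:\tau(i)=i\}.$$
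Then $|I|\ge m-k$ and $\BE|I|=m^2/n$. Given $\tau$, the permutation $\pi$ is uniform on the coset $\tau S_m$. This coset is invariant under conjugation by the group ${\rm Sym}(I)$ of permutations supported on $I$.

Let $C_j(\rho)$ be the number of $j$-cycles of $\rho$, and $K(\rho)$ the total number of cycles. Under the uniform distribution each $C_j$ has moments bounded in $n$, and $\BE\,2^K=n+1$, see \cite{ABT}. A set of permutations is called {\it invariant} if it is a union of conjugacy classes. All functions are real, and $\|\cdot\|$ is the $L^2$ norm, taken on $S_n$ with respect to the uniform distribution. We write $x\ll y$ for $x=O(y)$.

A class function has an orthonormal expansion $f=\sum_\lambda\hat f(\lambda)\chi_\lambda$ in irreducible characters, indexed by partitions of $n$. Let $d_\lambda$ be the dimension and $r_\lambda=\chi_\lambda/d_\lambda$. The mean of $\chi_\lambda(\rho x)\chi_\mu(\rho'x)$ over $x\in S_n$ is $\delta_{\lambda\mu}r_\lambda(\rho'\rho^{-1})$. Hence, for a random permutation $\rho$ with independent copy $\rho'$,
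\begin{equation}\label{conv}
\big\|x\mapsto\BE f(\rho x)\big\|^2=\sum_\lambda\hat f(\lambda)^2\,\BE\,r_\lambda(\rho'\rho^{-1}).
\end{equation}

The {\it level} of $\lambda$ is $n-\max(\lambda_1,\lambda_1')$, where $\lambda'$ is the conjugate partition. The characters of level $0$ are $1$ and $\sgn$; those of level $1$ are $C_1-1$ and $\sgn\cdot(C_1-1)$. Up to a factor $\sgn$, a character of level $l$ is a polynomial in $C_1,\ldots,C_l$ of weighted degree at most $l$, where $C_j$ has weight $j$. For given $l$ these polynomials come from a finite list independent of $n$ (\cite{MSP}, Lemma 7). In particular, characters of bounded level have bounded moments of every order.

\begin{lemma}\label{char}
Put $b=1/62$ and $C_1^+=\max(1,C_1)$. Fix $d\ge1$. For large $n$ and all $\rho\in S_n$:
\begin{itemize}
\item[(a)] $|r_\lambda(\rho)|\le (C_1^+(\rho)/n)^{bd}$ if $\lambda$ has level at least $d$;
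\item[(b)] $|r_\lambda(\rho)|\le\exp\{-Ds/(400\,n\log n)\}$ if $\lambda$ has level at least $D$ and $\rho$ moves at least $s$ points;
\item[(c)] $|r_\lambda(\rho)|\ll n^{-2}\big(1+\binom{C_1(\rho)}{2}+C_2(\rho)\big)$ if $\lambda$ has level at least $2$.
\end{itemize}
\end{lemma}

\proof Theorem 1 of \cite{MSP} gives, for large $n$ and all $\lambda,\rho$,
$$|r_\lambda(\rho)|\le d_\lambda^{-\log(n/C_1^+(\rho))/(31\log n)}$$
(see \cite{OTT}, Theorem 1.2, for the optimal constant). By Lemma 8 of \cite{MSP}, a partition of level $l$ has $d_\lambda\ge\binom{n-l}{l}$ if $l\le n/4$, and $d_\lambda\ge2^{n/8}$ otherwise. So $d_\lambda\ge 2^{l/8}$ always, and $d_\lambda\gg n^d$ for $l\ge d$. This yields (a) and (b).

For $l\ge124$ part (c) follows from (a). For $2\le l<124$ divide a monomial of the character polynomial by $n^l$. The result is a product of factors $1/n$ and $C_j/n^j$, each at most $1$. It contains either two factors bounded by $C_1^+/n$, or a factor $C_2/n^2$, or a factor $C_j/n^j\le n^{-2}$ with $j\ge3$.
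\endpf

The next lemma compares class functions of two different degrees.

\begin{lemma}\label{aver}
Let $t:[m]\to[n]$ be an injection and $H$ a subgroup of $S_n$ preserving both $[m]$ and $t([m])$. Let the law of $\pi\in S_n$ be invariant under conjugation by $H$, and let $\pi=t\sigma$ on $[m]$, with $\sigma$ uniform on $S_m$. Then for class functions $f$ on $S_m$ and $g$ on $S_n$,
$$\big(\BE f(\sigma)g(\pi)\big)^2\le \BE g(\pi)^2\sum_\lambda\hat f(\lambda)^2\,\BE\,r_\lambda(c_w),$$
where $c_w=w^{-1}t^{-1}wt\in S_m$ and $w$ is uniform on $H$.
\end{lemma}

\proof Conjugating $\pi$ by $w$ preserves $g(\pi)$ and replaces $\sigma$ by $t^{-1}wt\sigma w^{-1}$, a conjugate of $c_w\sigma$. We may therefore replace $f(\sigma)$ by the mean of $f(c_w\sigma)$ over $w$. Apply the Cauchy--Schwarz inequality and (\ref{conv}), noting that $c_wc_{w'}^{-1}$ is conjugate to $c_{w(w')^{-1}}$.
\endpf

\section{Time averages for a general rule}

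Let $T_N$ be the number of derangements among $\Pi^{(1)},\ldots,\Pi^{(N)}$, and let
$$u_{m,n}:=\BP[\Pi^{(m)}(1)=\Pi^{(n)}(1)]=\BE\varphi/m .$$
Since $\varphi\le|I|$, we always have $u_{m,n}\le m/n$. The covariance of $C_1(\sigma)$ with the indicator of $\{\sigma(i)=j\}$ is $1/m$ for $i=j$ and $-1/(m(m-1))$ otherwise. Conditioning on $\tau$ we get, for $2\le m<n$,
\begin{equation}\label{covfix}
{\rm cov}\big(C_1(\sigma),C_1(\pi)\big)=\BE\left[\frac{\varphi}{m}-\frac{|I|-\varphi}{m(m-1)}\right]=\frac{m}{m-1}\Big(u_{m,n}-\frac1n\Big).
\end{equation}

\begin{theorem}\label{crit}
For any growth rule the following are equivalent:
\begin{itemize}
\item[(i)] $T_N/N$ converges in probability, to a possibly random limit;
\item[(ii)] $N^{-2}\sum_{m<n\le N}u_{m,n}\to0$;
\item[(iii)] $N^{-1}\sum_{n\le N}f_n(\Pi^{(n)})\to0$ in $L^2$ for all class functions $f_n$ that are orthogonal to $1$ and $\sgn$ and satisfy $\sup_n\|f_n\|<\infty$.
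\end{itemize}
When they hold, the limit in (i) is $e^{-1}$.
\end{theorem}

\proof Consider a board of $M$ cells in $[m]^2$ with at most two in each row and column. The number of cells $(i,\sigma(i))$ on the board has $j$th binomial moment $(M/m)^j/j!+O_j(1/m)$. By the Bonferroni inequalities $\sigma$ avoids the board with probability $e^{-M/m}+o(1)$, uniformly as $m\to\infty$.

Let $G$ be the event that $\tau$ fixes none of $m+1,\ldots,n$, so $\BP[G]\ge1-k/n$. Given $\tau$, the permutation $\pi$ is a derangement if and only if $G$ holds and $\sigma$ avoids the cells $(i,\tau^{-1}(i))$, $i\in I$. Together with the diagonal these make $m+|I|-\varphi$ cells. The events that $\sigma$ and $\pi$ are derangements thus have covariance
$$\Gamma_{m,n}=\BE\big[1_G\,e^{-1-|I|/m}(e^{\varphi/m}-1)\big]+o(1).$$
Consequently, as $m\to\infty$ and uniformly in $n>m$,
\begin{equation}\label{Gamma}
e^{-2}(u_{m,n}-k/n)_+-o(1)\le\Gamma_{m,n}\le u_{m,n}+o(1).
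\end{equation}
The upper bound shows that (ii) implies (i), with limit $e^{-1}$. Taking $f_n=C_1-1$ for $n\ge3$ and using (\ref{covfix}), we see that (iii) implies (ii).

Assume (i). The convergence then holds in $L^2$. Let $N\to\infty$ and then $M\to\infty$ in ${\rm cov}(T_M/M,T_N/N)$. By (\ref{Gamma}) and $u_{m,n}\le m/n$, the limit of $T_N/N$ has variance zero. Hence ${\rm Var}(T_N/N)\to0$, and the lower bound in (\ref{Gamma}) gives
\begin{equation}\label{near}
\sum_{m<n\le N}(u_{m,n}-k/n)_+=o(N^2).
\end{equation}

Apply Lemma \ref{aver} conditionally on $\tau$, with $t=\tau|_{[m]}$ and $H={\rm Sym}(I)$. A point $i$ is fixed by $c_w$ when $w(\tau(i))=\tau(w(i))$. If $i$ and $\tau(i)$ are distinct elements of $I$, this has probability at most $1/(|I|-1)$. There are at most $\varphi+2k$ other points in $[m]$, so $C_1^+(c_w)$ has conditional mean at most $\varphi+2k+3$. Lemma \ref{char}(a) with $d=1$, followed by the inequalities of Cauchy--Schwarz and Jensen, gives for large $m$
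\begin{equation}\label{pair}
|\BE f_m(\sigma)f_n(\pi)|\le\|f_m\|\,\|f_n\|\,(u_{m,n}+5k/m)^{b/2}.
\end{equation}
Fix $0<\delta<1$ and split $(\delta N,N]$ into $O(\delta^{-2})$ blocks of length at most $\delta^2N$. Within a block $k/m\le\delta$. By (\ref{near}) and (\ref{pair}), the sum of $f_n(\Pi^{(n)})$ over a block has norm $O(\delta^{2+b/4}N)+o(N)$. The whole sum therefore has norm $O((\delta+\delta^{b/4})N)+o(N)$, and (iii) follows as $\delta\to0$.
\endpf

For the CRP $u_{m,n}=m/n$, the largest possible value. For the rank rule $\varphi$ is the initial gap of a uniform $k$-subset of $[n]$, so $u_{m,n}=1/(k+1)$ and the conditions hold.

The sign must be excluded in (iii). Indeed, modify the rank rule by replacing each odd $\gamma_n$, $n\ge3$, with the product $\gamma_n\cdot(1~2)$. This changes $u_{m,n}$ by at most $2/m$, but the sign of $\Pi^{(n)}$ is then constant for $n\ge2$.

\section{Scrambling rules}

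To treat events of small probability we need a quantitative hypothesis. With $\tau$ the product of the last $k$ factors, define the concentration function
$$Q_{n,k}(v):=\max_{\rho\in S_n}\BP[\tau\mbox{ agrees with }\rho\mbox{ at }vn\mbox{ or more points}].$$
We call a growth rule {\it scrambling} if there is $\kappa\in(0,1/10]$ such that, for every fixed $A$ and uniformly in $1\le k\le n^\kappa$,
\begin{equation}\label{S1}
Q_{n,k}(k^{-\kappa})\ll k^{-A},\qquad|\BE\,\sgn\,\tau|\ll k^{-\kappa},
\end{equation}
and if in addition
\begin{equation}\label{S2}
\lim_{v\uparrow1}\limsup_{n\to\infty}Q_{n,1}(v)=0 .
\end{equation}
Condition (\ref{S2}) will be needed only for the Poisson limit.

\begin{lemma}
The rank rule is scrambling.
\end{lemma}

\proof Take $\kappa=1/10$. The complement $Y$ of $\tau([m])$ is a uniform $k$-subset of $[n]$, and $\tau^{-1}(y)=y-Z_y$ for $y\notin Y$, where $Z_y=|Y\cap[y]|$. So $\tau$ agrees with $\rho$ at no more than $k+L$ points, where
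$$L=\#\{y\in[n]:Z_y=y-\rho^{-1}(y)\}.$$
The process $Z$ is a random walk with Bernoulli$(k/n)$ steps, conditioned on the event $Z_n=k$ of probability $\gg k^{-1/2}$. For the unconditioned walk
$$\sum_{y=0}^n\max_i\BP[Z_y=i]\ll\sum_{y=0}^n(1+yk/n)^{-1/2}\ll nk^{-1/2}.$$
Expanding $L^j$ and using independence of increments, we get $\BE L^j\ll (nk^{-1/2})^j$ for this walk and each fixed $j$. Since $k\le nk^{-\kappa}/2$, Markov's inequality gives $Q_{n,k}(k^{-\kappa})\ll k^{1/2-2j/5}$.

Next, $\BE\,\sgn\,\gamma_j=0$ for even $j$, so $\BE\,\sgn\,\tau=0$ for $k\ge2$. Finally, the values of $\gamma_n$ sending $n$ to $j$ and to $j'$ differ at $|j-j'|$ or more points. Hence $Q_{n,1}(v)\le2(1-v)+1/n$.
\endpf

More generally, take distinct reals $x_1,x_2,\ldots$ and let $\alpha_n(i)$ be the rank of $x_i$ among the first $n$ of them. The points $(x_i,U_i)$, $i\le n$, define the permutation $\Pi^{(n)}\alpha_n^{-1}$, which sends horizontal ranks to vertical ranks. It is conjugate to $\alpha_n^{-1}\Pi^{(n)}$. The latter sequence follows a growth rule in which $\tau$ is replaced by $\alpha_n^{-1}\tau\alpha_m$, so this rule is scrambling too. By conditioning on the abscissae, the results of Section \ref{laws} also hold for the permutations defined by independent uniform points in a square.

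\section{Conditioning on the past}

For an invariant set $B\subset S_n$ of probability $p$, let
$$P_k:=\BP[\Pi^{(n)}\in B\,|\,\F_{n-k}].$$
We need to show that $P_k$ is close to $p$ with an error small relative to $p$. The following estimate is valid for every growth rule.

\begin{lemma}\label{key}
Fix $v_0,\eta\in(0,1)$ and an integer $d\ge1$. Let $n$ be large, $p\ge n^{-2}$, $1\le k\le n^{1/10}$ and $0<v\le v_0$. Put $q=Q_{n,k}(v)$ and $\bar v=v+4k/n$. Then $P_k-p=X+Y$, where
\begin{align*}
\|X\|^2&\le O\big(p^{2-2\eta}\big)\big(q+\bar v^{\,b}+|\BE\,\sgn\,\tau|\big)+6p\,(q+\bar v^{\,bd})+2n^{-10},\\
\BE|Y|+\|Y\|^2&\le p\,n^{-1/2}.
\end{align*}
The implied constant and the lower bound on $n$ depend only on $v_0,\eta,d$.
\end{lemma}

\proof Let $D=\lfloor n^{1/5}\rfloor$. Write $1_B=g+h$, where
$$g=\Phi(\sgn,C_1,\ldots,C_D)$$
is the conditional expectation of $1_B$ given the listed statistics. We set $\Phi=0$ at impossible values, so $0\le\Phi\le1$. The function $h$ involves only characters of level greater than $D$, and $\|h\|^2\le p$.

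\smallskip
{\it Step 1: the long cycles.} With $\tau'$ an independent copy of $\tau$, the variable $X_1=\BE[h(\pi)|\F_m]$ satisfies
$$\|X_1\|^2=\BE\,h(\tau\sigma)h(\tau'\sigma).$$
On the event that $\tau$ and $\tau'$ agree at $vn$ or more points, bound the product by half the sum of squares. This event contributes at most $qp$.

Now fix $\tau,\tau'$ outside that event. Then $\omega=\tau'\tau^{-1}$ moves at least $(1-v_0)n$ points, and $\tau'\sigma=\omega\pi$. Let $w$ be uniform on ${\rm Sym}(I)$ and $\tilde h(x)=\BE\,h(w^{-1}\omega wx)$. The coset $\tau S_m$ is invariant under conjugation by $w$ and has relative size at least $n^{-k}$. Averaging over $\pi$ in this coset therefore gives
\begin{equation}\label{coset}
|\BE\,h(\pi)h(\omega\pi)|=|\BE\,h(\pi)\tilde h(\pi)|\le n^k\|\tilde h\|.
\end{equation}

To apply (\ref{conv}) to $\tilde h$, consider two independent ${\rm Sym}(I)$-conjugates $\omega_1=w\omega w^{-1}$ and $\omega_2$ of $\omega$. A cycle of length $l\ge2$ contains at least $l/3$ disjoint pairs of consecutive points, and $I$ omits at most $2k$ points of $[n]$. So $I$ contains $j=\lfloor(1-v_0)n/4\rfloor$ disjoint pairs $(x_i,\omega(x_i))$. Fix $\omega_2$ and expose $w$ on these pairs in turn. At each stage the conditional probability of $w(\omega(x_i))=\omega_2(w(x_i))$ is at most $1/(|I|-2j)\le3/n$. The probability of $j/2$ or more such coincidences is at most $2^j(3/n)^{j/2}\le e^{-n}$. Otherwise $\omega_1$ and $\omega_2$ differ at $j/2$ or more points. By Lemma \ref{char}(b),
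$$\|\tilde h\|^2\le e^{-n}+\exp(-cD/\log n)$$
for some $c=c(v_0)>0$. Since $k\log n=o(D/\log n)$, the right-hand side of (\ref{coset}) is at most $n^{-10}$. Thus
\begin{equation}\label{X1}
\|X_1\|^2\le qp+n^{-10}.
\end{equation}

\smallskip
{\it Step 2: removing the new elements.} For $\rho\in S_n$ let $\bar\rho\in S_m$ be obtained by deleting $m+1,\ldots,n$ from the cycles of $\rho$. Since $\pi$ and $\tau$ agree outside $[m]$, we have $\bar\pi=\bar\tau\sigma$. Define a class function on $S_m$ by
$$\psi=\Phi\big((-1)^k\sgn,C_1,\ldots,C_D\big),$$
and put $\Delta=g(\pi)-\psi(\bar\pi)$. Let $G$ be the event that some cycle of $\pi$ contains an element greater than $m$ and at most $D$ elements of $[m]$. Outside $G$ the permutations $\pi$ and $\bar\pi$ have the same counts $C_1,\ldots,C_D$ and the same number of cycles, so $\Delta=0$.

Given the cycle type of $\pi$, the event $G$ has probability at most $k(D+k)K(\pi)/n$. Given $\bar\pi$, the uniform permutation $\pi$ is distributed as the result of $k$ steps of the CRP. Each new element then belongs to a given old cycle of length $l$ with probability $l/(m+1)$, and to no old cycle with probability $1/(m+1)$. Hence
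$$\BP[G\,|\,\bar\pi]\le k(1+DK(\bar\pi))/(m+1).$$
Both bounds are at most $\delta:=n^{-3/5}$ when $K(\pi)\le\log^2n$, and this fails with probability at most $(n+1)2^{-\log^2n}\le n^{-10}$. It follows that
$$\BE|\Delta|\le\BE\big[(g(\pi)+\psi(\bar\pi))1_G\big]\le\delta\,(2p+\BE|\Delta|)+2n^{-10},$$
so $\BE\Delta^2\le\BE|\Delta|\le3\delta p$. The variable $Y=\BE[\Delta|\F_m]-\BE\Delta$ satisfies the required bound. Also $\bar p:=\BE\psi(\bar\pi)\le2p$.

\smallskip
{\it Step 3: the short cycles.} Put $X_2=\BE[\psi(\bar\tau\sigma)|\F_m]-\bar p$, so that $P_k-p=X_1+X_2+Y$. All permutations involved now lie in $S_m$, and (\ref{conv}) gives
$$\|X_2\|^2=\sum_{\lambda\ne(m)}\hat\psi(\lambda)^2e_\lambda,\qquad e_\lambda:=\BE\,r_\lambda(\bar\tau'\bar\tau^{-1}).$$
Outside an event of probability at most $q$, the permutations $\bar\tau$ and $\bar\tau'$ agree at no more than $vn+2k\le\bar vm$ points. By Lemma \ref{char}(a), $e_\lambda\le q+\bar v^{\,b}$ for levels at least $1$, and $e_\lambda\le q+\bar v^{\,bd}$ for levels at least $d$. Further, $\sgn\,\bar\tau=(-1)^k\sgn\,\tau$ unless $\tau$, and hence $\pi$, has a cycle disjoint from $[m]$. So for the sign character
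$$e_\lambda=(\BE\,\sgn\,\bar\tau)^2\le|\BE\,\sgn\,\tau|+2k/m\le|\BE\,\sgn\,\tau|+\bar v^{\,b}.$$

There are boundedly many characters of level less than $d$, and they have bounded moments. As $0\le\psi\le1$, H\"older's inequality gives $|\hat\psi(\lambda)|\ll p^{1-\eta}$ for each of them. For the others we use $\sum_\lambda\hat\psi(\lambda)^2\le2p$. Together with (\ref{X1}) this proves the bound for $X=X_1+X_2$.
\endpf

Step 2 uses the slowness of the small cycle counts in the CRP, which is the very property that destroys the time averages in \cite{GS}.

\begin{corollary}\label{cor}
For a scrambling rule there exist $\beta,\varepsilon\in(0,1/8]$ and $n_0$ with the following property. If $n\ge n_0$, $p\ge n^{-2}$, $1/p\le x\le n^3$ and $\ell=\lceil x^\beta\rceil$, then
\begin{align}
\BE|P_\ell-p|&\ll p\,x^{-\varepsilon},\label{far}\\
\|P_k\|&\ll(xp)^{1/4}p^{1/2}k^{-2},\qquad1\le k<\ell.\label{close}
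\end{align}
Moreover, $\|P_k\|\le\|P_1\|=o(p^{1/2})$ as $p\to0$. All these estimates are uniform in $n$, $B$ and $x$.
\end{corollary}

\proof Take $\beta=\kappa/4$ and $\varepsilon=\beta\kappa b/4$. For large $n$ we have $\ell\le n^\kappa$. The cases $\ell=1$ of (\ref{far}) and $k=1$ of (\ref{close}) are trivial. For $2\le k\le\ell$ apply Lemma \ref{key} with $v=k^{-\kappa}$, $v_0=2^{-\kappa}$, $\eta=\varepsilon$ and $d$ large. Since $\bar v\le5k^{-\kappa}$, condition (\ref{S1}) gives
$$\|X\|\ll p^{1-\varepsilon}k^{-\kappa b/2}+p^{1/2}k^{-1/\beta}+n^{-5}.$$
For $k=\ell$ each term is at most $px^{-\varepsilon}$, because $1/p\le x\le n^3$. So is $\BE|Y|$, which proves (\ref{far}). For $k<\ell$ we obtain
$$\|P_k\|\ll p^{3/4}+p^{1/2}k^{-2}+p^{1/2}n^{-1/4},$$
and (\ref{close}) follows from $k^8\le\min(x,n)$.

The inequality $\|P_k\|\le\|P_1\|$ is Jensen's. If $p\to0$ then $n\to\infty$, and Lemma \ref{key} with $k=1$, $\eta=1/4$ and fixed $v,d$ gives
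$$\limsup\|P_1\|^2/p\le6\big(\limsup_nQ_{n,1}(v)+v^{bd}\big).$$
Let $d\to\infty$, then $v\uparrow1$, and use (\ref{S2}).
\endpf

\section{The strong law and the Poisson limit}\label{laws}

Given invariant sets $B_n\subset S_n$, let $J_n$ be the indicator of $\{\Pi^{(n)}\in B_n\}$, and put
$$p_n=\BE J_n,\qquad R_N=\sum_{n\le N}J_n,\qquad s_N=\sum_{n\le N}p_n .$$
No relation between the sets for different $n$ is assumed. We write $P_{n,k}=\BE[J_n|\F_{n-k}]$.

\begin{theorem}\label{strong}
For a scrambling rule there is $\varepsilon>0$ such that, uniformly over all sequences of invariant sets,
$$\BE|R_N-s_N|\ll(1+s_N)^{1-\varepsilon}.$$
If $\sum_np_n=\infty$, then $R_N/s_N\to1$ a.s. In particular, $\Pi^{(n)}\in B_n$ infinitely often with probability $1$ or $0$, according as $\sum_np_n$ diverges or converges.
\end{theorem}

\proof The indices with $n<n_0$ or $p_n<n^{-2}$ have bounded total probability, so we may discard them in proving the estimate. For the others apply Corollary \ref{cor} with $x_n=(1+s_{n-1})/p_n$, and call the resulting lag $\ell_n$. Put $\xi_n=J_n-P_{n,\ell_n}$. By (\ref{far}),
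$$\BE\Big|R_N-s_N-\sum_{n\le N}\xi_n\Big|\ll\sum_{n\le N}\frac{p_n}{(1+s_{n-1})^{\varepsilon}}\ll(1+s_N)^{1-\varepsilon}.$$
We have $\|\xi_n\|^2\le p_n$, and $\BE\,\xi_{n-k}\xi_n=0$ for $k\ge\ell_n$. For $1\le k<\ell_n$ and $n\le N$, (\ref{close}) gives
$$|\BE\,\xi_{n-k}\xi_n|\le\|\xi_{n-k}\|\,\|P_{n,k}\|\ll(1+s_N)^{1/4}\sqrt{p_{n-k}p_n}\;k^{-2}.$$
Since $\sum_{n\le N}\sqrt{p_{n-k}p_n}\le s_N$, it follows that $\|\sum_{n\le N}\xi_n\|^2\ll(1+s_N)^{5/4}$. This proves the estimate.

If the series diverges, let $N_j$ be the first $N$ with $s_N\ge j^{2/\varepsilon}$. Then $\sum_j\BE|R_{N_j}/s_{N_j}-1|<\infty$, so the strong law holds along $(N_j)$. It extends to all $N$ because $R_N$ is monotone and $s_{N_{j+1}}/s_{N_j}\to1$. The convergent case is the Borel--Cantelli lemma.
\endpf

Thus $T_N/N\to e^{-1}$ a.s.\ for every scrambling rule. Likewise, each distributional limit theorem for a statistic of the cycle type becomes a statement about a single path. For instance, the set of $n$ with $K(\Pi^{(n)})\le\log n+y\sqrt{\log n}$ almost surely has natural density equal to the standard normal distribution function at $y$. A permutation has odd order with probability asymptotic to $\sqrt{2/(\pi n)}$ and is a single cycle with probability $1/n$, so almost surely
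\begin{align*}
\#\{n\le N:\Pi^{(n)}\mbox{ has odd order}\}&\sim\sqrt{8N/\pi},\\
\#\{n\le N:\Pi^{(n)}\mbox{ is an $n$-cycle}\}&\sim\log N .
\end{align*}
The CRP, in contrast, produces a single cycle only finitely often.

\begin{theorem}\label{poisson}
For a scrambling rule, let the invariant sets $B_n$ depend on an additional parameter in such a way that $\sup_np_n\to0$ and $\sum_np_n\to\mu<\infty$. Then, uniformly in $z_n\in[0,1]$,
$$\BE\prod_n(1-z_nJ_n)-\exp\Big(-\sum_nz_np_n\Big)\to0 .$$
In particular, $\sum_nJ_n\stackrel{d}{\to}{\rm Poiss}(\mu)$.
\end{theorem}

\proof The indices with $p_n<n^{-2}$ have total probability tending to zero, and we discard them. The others eventually exceed $n_0$. Apply Corollary \ref{cor} with $x_n=1/p_n$, and put $Z_n=\prod_{j\le n}(1-z_jJ_j)$. Then
$$0\le Z_{n-\ell_n}-Z_{n-1}\le\sum_{1\le k<\ell_n}J_{n-k}.$$
Using also $p_n\le\|P_{n,k}\|$, we find
\begin{align*}
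|\BE Z_n-(1-z_np_n)\BE Z_{n-1}|&\le|\BE\,Z_{n-1}(J_n-p_n)|\\
&\le\BE|P_{n,\ell_n}-p_n|+2\sum_{1\le k<\ell_n}\sqrt{p_{n-k}}\,\|P_{n,k}\|\\
&\ll p_n^{1+\varepsilon}+\sum_{1\le k<\ell_n}\sqrt{p_{n-k}p_n}\,\min(\delta,k^{-2}),
\end{align*}
where $\delta\to0$ does not depend on $n$. The sum of these errors over $n$ tends to zero. Iterating, the expected product differs by $o(1)$ from $\prod_n(1-z_np_n)$, which is $\exp(-\sum_nz_np_n)+o(1)$.
\endpf

For example, as $M\to\infty$ the set $\{n/M:\Pi^{(n)}\mbox{ is an $n$-cycle}\}$ converges in distribution to the Poisson process on $(0,\infty)$ with intensity ${\rm d}x/x$.

\section{The queue of fixed points}

From now on we consider the rank rule. The rank of $U_i$ is at most $i$ at time $i$, and it increases by one at each later time $n$ with $U_n<U_i$. So every $i$ is a fixed point during exactly one interval of time. Given $U_i$, the length $V_i$ of this interval is geometric with mean $1/U_i$.

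We may view the fixed points as customers in an infinite-server queue, customer $i$ carrying the mark $U_i$. At step $n$ all customers whose marks exceed $U_n$ depart together. Unlike the queue in \cite{GS}, this one runs in the original discrete time.

The ranks are independent of the order statistics, and a fixed point $i$ is marked by the $i$th order statistic. Hence for $j\le n$ and $F\ge0$,
\begin{equation}\label{marks}
\BE\sum F(U_{i_1},\ldots,U_{i_j})=\int_{[0,1]^j}F,
\end{equation}
where the sum is over $j$-tuples of distinct fixed points of $\Pi^{(n)}$. Let $W_N=\sum_{n\le N}C_1(\Pi^{(n)})$ be the total service given by time $N$.

\begin{theorem}\label{queue}
For the rank rule, ${\rm Var}\,W_N=2N\log N+O(N)$, while
$$\frac{W_N-N}{\sqrt{N\log N}}\stackrel{d}{\to}{\rm N}(0,1).$$
\end{theorem}

\proof By (\ref{covfix}),
\begin{equation}\label{covrank}
{\rm cov}\big(C_1(\Pi^{(m)}),C_1(\Pi^{(n)})\big)=\frac{m}{n(n-m+1)},\qquad2\le m\le n,
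\end{equation}
and summation gives the variance.

Call customer $i$ {\it retained} if $U_i\ge\max(i/N,N^{-1/2})$, and let $W'$ be the sum of $V_i$ over retained customers. By (\ref{marks}), marks below $N^{-1/2}$ contribute $\sqrt N$ to $\BE W_N$. Given $U_i=u$, the point $i$ is fixed at time $n$ with probability $\BP[{\rm Bin}(n-1,u)=i-1]$. Sum this over the pairs with $n\le N$, $i>Nu$ and those with $n>N$, $i\le Nu$. The result is $\BE|\nu-N|$, where $\nu$ is the time of the $\lfloor Nu\rfloor$th success in Bernoulli$(u)$ trials. Since $\BE|\nu-N|\le\sqrt{N/u}+1/u$, integration over $u\ge N^{-1/2}$ gives
$$\BE|W_N-W'|\ll\sqrt N .$$
As $\BE W_N=N$, it suffices to prove the limit theorem for $W'-\BE W'$.

Put $y_i=1/U_i$ if $i$ is retained and $y_i=0$ otherwise. Let ${\cal A}_n$ be the set of retained fixed points of $\Pi^{(n-1)}$. Then $W'-\BE W'=\sum_n(\xi_n+\zeta_n)$, where
$$\xi_n=y_n-\BE y_n,\qquad\zeta_n=\sum_{i\in{\cal A}_n}\Big(1-\frac{1\{U_n<U_i\}}{U_i}\Big).$$
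These are martingale differences for the filtration of $(U_n)$; write $\BE_n$ for expectation given $U_1,\ldots,U_{n-1}$. A retained customer fails to depart by time $2N$ with probability at most $e^{-c\sqrt N}$, by a binomial tail bound. So with probability tending to one all terms with $n>2N$ vanish, and we stop the martingale at $2N$.

For $n\le N$ we have $\BE y_n\le\log(N/n)$, and for $n>N$ we have $y_n=0$. Moreover,
$$\sum_n\BE y_n^2=\int_{N^{-1/2}}^1\frac{\lfloor Nu\rfloor}{u^2}\,{\rm d}u=\tfrac12N\log N+O(N),\qquad\sum_n\BE y_n^4\le N^2.$$
Expanding a fourfold sum and using (\ref{marks}), we also get
\begin{equation}\label{four}
\BE\Big[|{\cal A}_n|^3\sum_{i\in{\cal A}_n}U_i^{-3}\Big]\ll N .
\end{equation}
By H\"older's inequality $\BE\zeta_n^4\ll N$. Hence $\sum_{n\le2N}\BE(\xi_n+\zeta_n)^4\ll N^2$, which is Lyapunov's condition on the scale $\sqrt{N\log N}$.

The conditional variance has three parts. First, $\sum_n\BE\xi_n^2=\frac12N\log N+O(N)$. Second, for $n\le N$,
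$$|\BE_n\xi_n\zeta_n|\le\sum_{i\in{\cal A}_n}\Big(\log\frac Nn+\frac{\log_+(NU_i/n)}{U_i}\Big).$$
By (\ref{marks}) this has mean at most $\log(N/n)+\frac12\log^2(N/n)$, and these means sum to $O(N)$. Third,
$$\BE_n\zeta_n^2=\sum_{i,j\in{\cal A}_n}\Big(\frac1{\max(U_i,U_j)}-1\Big).$$
By (\ref{marks}) this differs from $\sum_{i\in{\cal A}_n}y_i$ by $O(1)$ in $L^1$. Therefore
$$\sum_{n\le2N}\BE_n\zeta_n^2=\sum_iy_iV_i+O_{\BP}(N).$$
Now $\sum_iy_i(V_i-y_i)$ is the sum of the martingale differences obtained from $\zeta_n$ by giving term $i$ the weight $y_i$. By (\ref{four}) each has variance $O(N)$, so this sum is $O_{\BP}(N)$. Also $\sum_iy_i^2=\frac12N\log N+O_{\BP}(N)$ by Chebyshev's inequality.

The total conditional variance is thus $N\log N+O_{\BP}(N)$. The martingale central limit theorem (\cite{HH}, Corollary 3.1) completes the proof.
\endpf

The other half of the variance comes from customers with marks below $N^{-1/2}$, who are too rare to affect the limit law. A similar doubling of variance is known for billiards with cusps \cite{BCD}.

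\section{Fluctuations of other functionals}

Finally, we show that the queue accounts for all fluctuations of order larger than $\sqrt N$. The statement is analogous to the reduction principle for long-range dependent Gaussian sequences \cite{Taqqu}, with $C_1-1$ in the role of the first Hermite polynomial.

\begin{theorem}\label{reduce}
For the rank rule, let $f_n$ be class functions with mean zero and $\sup_n\|f_n\|<\infty$, and put $a_n={\rm cov}(f_n,C_1)$. Then
$$\Big\|\sum_{n\le N}f_n(\Pi^{(n)})-\sum_{n\le N}a_n\big(C_1(\Pi^{(n)})-1\big)\Big\|\ll\sqrt N .$$
If $a_n\to a$, then $(N\log N)^{-1/2}\sum_{n\le N}f_n(\Pi^{(n)})$ converges in distribution to ${\rm N}(0,a^2)$, and its variance converges to $2a^2$.
\end{theorem}

\proof We claim that for large $m$, $1\le k\le m/2$, and class functions $f,g$ with $f$ orthogonal to $1$ and $C_1$,
\begin{equation}\label{sharp}
|\BE f(\sigma)g(\pi)|\ll(k^{-2}+m^{-1})\|f\|\,\|g\|.
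\end{equation}
Condition on the set $\pi([m])$ only, and let $t$ be the increasing bijection from $[m]$ onto it. Put $I_1=[m]\setminus I$ and $I_2=\pi([m])\setminus I$. Lemma \ref{aver} applies with
$$H={\rm Sym}(I)\times{\rm Sym}(I_1)\times{\rm Sym}(I_2).$$
By the Cauchy--Schwarz inequality, it suffices to show that the unconditional mean of $r_\lambda(c_w)$ is $O(k^{-4}+m^{-2})$ for all characters other than $1$ and $C_1-1$.

For levels at least $2$ we use Lemma \ref{char}(c). The quantity $\binom{C_1(c_w)}2+C_2(c_w)$ counts the two-element sets $S\subset[m]$ with $w(tS)=t(wS)$. Its mean over $w$ is $\sum_{\cal O}N_{\cal O}^2/|{\cal O}|$. Here $\cal O$ runs over the boundedly many $H$-orbits of pairs $(S,S')$ of two-element sets $S\subset[m]$, $S'\subset t([m])$, and $N_{\cal O}$ is the number of pairs of the form $(S,tS)$ in $\cal O$.

Each point of $S\cup S'$ lies in one of the blocks $I,I_1,I_2$. Up to bounded factors, $|{\cal O}|$ is the product, over these points, of the sizes of their blocks. Also, each of the injections $t$ and $t^2$ sends at most $\sqrt{|P||Q|}$ points of a block $P$ into a block $Q$. There are three cases.
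\begin{itemize}
\item If $S$ and $S'$ are disjoint, then $N_{\cal O}^2\ll|{\cal O}|$.
\item If $S=\{i,j\}$ and $S'=\{j,l\}$ with $i\ne l$, then $t$ either maps $i\mapsto j\mapsto l$, or fixes $j$ and maps $i\mapsto l$. So $N_{\cal O}^2/|{\cal O}|\ll(1+\varphi)^2/|I|$.
\item If $S=S'$, then the increasing map $t$ fixes both points. So $N_{\cal O}^2/|{\cal O}|\ll\varphi^4/|I|^2$.
\end{itemize}
Since $|I|\ge m/2$, the sum over orbits is $O(1+\varphi^4/m^2)$. From $\BP[\varphi\ge j]\le(m/n)^j$ we get $\BE\varphi^4\ll(m/k)^4$, and the required bound follows.

It remains to treat $\sgn$ and $\sgn\cdot(C_1-1)$. The component of $w$ in ${\rm Sym}(I_2)$ multiplies $c_w$ on the right by an independent uniform permutation of $t^{-1}(I_2)$. If $|I_2|\ge3$, the sign of this permutation has mean zero even when its value at one point is prescribed. Both characters then have mean zero. Finally $|I_2|=|I_1|$, and this is at most $2$ only if at least $k-2$ of the values $\pi(m+1),\ldots,\pi(n)$ exceed $m$. That event has probability at most $k^23^{2-k}\ll k^{-4}$. This proves (\ref{sharp}).

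Apply (\ref{sharp}) to the functions $f_n-a_n(C_1-1)$. Their sum along the path over a block $(2M/3,M]$ has second moment $O(M)$. Adding norms over geometrically decreasing blocks proves the first assertion. If $a_n\to a$, then (\ref{covrank}) gives
$$\Big\|\sum_{n\le N}(a_n-a)\big(C_1(\Pi^{(n)})-1\big)\Big\|^2\ll\log N\sum_{n\le N}(a_n-a)^2=o(N\log N),$$
and the remaining assertions follow from Theorem \ref{queue}.
\endpf

For the time spent with exactly $c$ fixed points we have $a=(c-1)/(e\,c!)$. The case $c=0$ is the limit theorem for $T_N$ stated in the Introduction. For $c=1$ every $a_n$ vanishes, so the time spent with a single fixed point has variance only $O(N)$.

\end{document}
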